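# Exact Khintchine and Marcinkiewicz–Zygmund Constants for Sign-Symmetric Statistics of Any Order and All Exponents $t\ge3$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that, among Gaussian chaoses of a given order and unit variance, the expectation of any function with convex second derivative is maximized by the normalized Hermite polynomial of one variable or by its negative. For every order and every real exponent $t\ge3$, this gives the exact constants in the Khintchine inequality for Rademacher chaos and in the Marcinkiewicz–Zygmund inequality for sign-symmetric statistics in not necessarily identically distributed random variables. It also gives tail bounds that are optimal up to a factor depending only on the order. For each $2<t<3$ we obtain the exact constant for Gaussian chaoses of all sufficiently large orders.

*Key words:* exact constant, Hermite polynomial, Khintchine inequality, Marcinkiewicz–Zygmund inequality, Rademacher chaos, symmetric statistics, Wiener chaos

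Homogeneous polynomials in random signs and in Gaussian variables govern the behaviour of degenerate symmetric statistics. The former arise from randomization and the latter as limits. The order of magnitude of their moments has long been understood. The exact constants, and the distributions responsible for them, are much less well understood once the statistic is non-linear.

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent symmetric signs and $g,g_1,g_2,\dots$ are independent standard normal random variables (r.v.s). Denote by $\mathcal E$ the class of functions $\Phi\in C^2(\mathbb R)$ with $\Phi''$ convex. It contains $|x|^t$ for $t\ge3$ and $(|x|-b)_+^3$ for $b\ge0$. Each $\Phi\in\mathcal E$ is bounded below by a cubic polynomial, so $E\Phi(\xi)\in(-\infty,\infty]$ is defined whenever $E|\xi|^3<\infty$.

For linear forms the extremal distribution is normal.

**Theorem 1** (Whittle, 1960; Eaton, 1970; Haagerup, 1981)
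*If $\sum a_i^2=1$, and either $\Phi\in\mathcal E$ or $\Phi(x)=|x|^t$ with $2<t<3$, then*
$$E\Phi\Big(\sum_{i=1}^n a_i\varepsilon_i\Big)\le E\Phi(g).$$

Let $H_0=1$, $H_1=x$, $H_{m+1}=xH_m-mH_{m-1}$ be the Hermite polynomials, and put $h_m=H_m/\sqrt{m!}$. The Gaussian chaos $\mathcal H_m(n)$ is the real linear span of the products $\prod_{i=1}^nH_{k_i}(g_i)$ with $\sum k_i=m$. The letter $I$ will range over the $m$-element subsets of $\{1,\dots,n\}$. We write $\varepsilon_I=\prod_{i\in I}\varepsilon_i$, and similarly for products of other sequences.

**Theorem 2** (Bonami, 1970; Nelson, 1973)
*If $t\ge2$, and $F=\sum a_I\varepsilon_I$ or $F\in\mathcal H_m(n)$, then*
$$\|F\|_t\le(t-1)^{m/2}\|F\|_2. \tag{1}$$

**Theorem 3** (Ibragimov & Sharakhmetov, 1999)
*Let $t\ge2$ and let $X_1,\dots,X_n$ be independent. Suppose that the r.v.s $Y_{ij}=Y_{ij}(X_i,X_j)$ have finite $t$th moments and zero conditional expectations given either argument. Then, with positive constants depending only on $t$,*
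$$A(t)E\Big(\sum_{i<j}Y_{ij}^2\Big)^{t/2}\le E\Big|\sum_{i<j}Y_{ij}\Big|^t\le B(t)E\Big(\sum_{i<j}Y_{ij}^2\Big)^{t/2}. \tag{2}$$

For inequalities of type (2) of arbitrary order see Bourgain (1980). When $t$ is an even integer, the best constant in (1) is $\|h_m(g)\|_t$. This follows by expanding the moment into diagrams and applying the Cauchy–Schwarz inequality to each of them (see Janson, 1997, ch. 5). No such expansion is available for other exponents.

Larsson-Cohn (2002) studied the Gaussian extremal problem and found the asymptotics of $\|h_m(g)\|_t$. Ivanisvili & Tkocz (2019) improved the hypercontractive comparison of low moments, and Kirshner & Samorodnitsky (2021) showed that Krawtchouk polynomials are nearly extremal on the discrete cube. In the opposite direction, Galatan (2026) proved the sharp lower bound $\|F\|_t\ge\|g\|_t\|F\|_2$, $t>2$, for Gaussian chaos. To our knowledge, the exact upper constant for general order has been published only for even integers $t$.

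Our aim is to extend the comparison in theorem 1, for the whole class $\mathcal E$, to every order, and to deduce the exact constants in (2) and its higher-order analogues under a symmetry assumption.

Let $X_1,\dots,X_n$ be independent r.v.s with values in a measurable space, not necessarily identically distributed. For real kernels $Y_I=Y_I(X_i,\,i\in I)$ set
$$T_n=\sum_IY_I,\qquad S_n=\Big(\sum_IY_I^2\Big)^{1/2}.$$
We call the statistic *sign-symmetric* if the family $(\sigma_IY_I)$ has the same joint distribution as $(Y_I)$ for every $\sigma\in\{-1,1\}^n$. This holds when the $X_i$ are symmetric random vectors and the kernels are odd in each argument. It also holds for randomized statistics $\sum\varepsilon_IY_I$ with arbitrary kernels and signs independent of the sample.

**Theorem 4**
*If $m,n\ge1$, $F\in\mathcal H_m(n)$, $EF^2=1$ and $\Phi\in\mathcal E$, then*
$$E\Phi(F)\le\max\{E\Phi(h_m(g)),\ E\Phi(-h_m(g))\}. \tag{3}$$
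*In particular, for every real $t\ge3$,*
$$E|F|^t\le E|h_m(g)|^t. \tag{4}$$
*For $t>3$, equality holds in (4) only if $F=\pm h_m(\sum u_ig_i)$ for some unit vector $u$.*

**Theorem 5**
*If $m\ge1$ and $\Phi\in\mathcal E$, then*
$$\sup E\Phi\Big(\sum_Ia_I\varepsilon_I\Big)=\max\{E\Phi(h_m(g)),\ E\Phi(-h_m(g))\}, \tag{5}$$
*where the supremum is over all $n\ge m$ and all real coefficients with $\sum a_I^2=1$. Thus, for $t\ge3$, the best constant independent of $n$ in (1) is $\|h_m(g)\|_t$.*

**Theorem 6**
*If $T_n$ is a sign-symmetric statistic of order $m$ and $t\ge3$, then*
$$ES_n^t\le E|T_n|^t\le E|h_m(g)|^t\;ES_n^t. \tag{6}$$
*Both constants are the best possible ones independent of $n$. Moreover, for every even non-negative $\Phi\in\mathcal E$, with $g$ independent of $S_n$,*
$$E\Phi(T_n)\le E\Phi(h_m(g)S_n). \tag{7}$$

**Theorem 7**
*For every $2<t<3$ there is $m_0(t)$ such that (4) holds for all $m\ge m_0(t)$, all $n$, and all $F\in\mathcal H_m(n)$ with $EF^2=1$.*

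**Corollary 1**
*For $t\ge3$ and sign-symmetric statistics, the exact constants in (2) are*
$$A(t)=1,\qquad B(t)=2^{-t/2}E|g^2-1|^t.$$
*They remain exact for quadratic forms $\sum_{i<j}a_{ij}X_iX_j$ in independent symmetric r.v.s.*

**Corollary 2**
*Let $W$ be any of the following r.v.s:*

(a) *an element of $\mathcal H_m(n)$ with unit variance;*

(b) *a form $\sum a_I\xi_I$ of order $m$, where $\sum a_I^2=1$ and the $\xi_i$ are independent with $E\xi_i=0$, $|\xi_i|\le1$;*

(c) *a self-normalized sign-symmetric statistic $T_n/S_n$ of order $m$, with $0/0=0$.*

*Then*
$$P(|W|\ge x)\le K_m(x)\,P(|h_m(g)|\ge x),\qquad x>0,$$
*where the function $K_m$ depends only on $m$, is bounded, and tends to $2e^3/9$ as $x\to\infty$. In none of the three classes, and for no $x$, can $K_m(x)$ be replaced by a number smaller than $1$.*

*Remark 1.* For $m=1$, a bound of this form was conjectured by Eaton (1974) and proved by Pinelis (1994). For Rademacher forms of order $m$, Major (2006) obtained the bound $C(m)\exp\{-\frac12(\sqrt{m!}\,x)^{2/m}\}$ from even moments. Corollary 2 gains the factor $x^{-1/m}$ as $x\to\infty$, and no further gain in order is possible.

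*Remark 2.* Sign symmetry in theorem 6 cannot in general be replaced by degeneracy. Take $m=t=4$ and $Y_I=\prod_{i\in I}X_i$, where the $X_i$ are centred Bernoulli r.v.s with parameter $\lambda/n$. Then $nEX_i^k\to\lambda$ for $k\ge2$, so $E(24T_n)^4\to\sum_\pi\lambda^{|\pi|}$. Here $\pi$ runs over the partitions of a $4\times4$ array whose blocks have at least two cells and meet each row at most once.

The coefficient of $\lambda^8$ is $EH_4^4=368064$. A partition with seven blocks has either one block of size four or two of size three, so the coefficient of $\lambda^7$ is
$$4^4EH_3^4+2\cdot12^3EH_2^3H_4+6\cdot12^2\cdot4^2EH_2^2H_3^2=6994944,$$
the three expectations being $3348$, $288$ and $372$. Similarly, $E(24S_n^2)^2\to\lambda^8+16\lambda^7+\cdots$. Since $6994944>16\cdot368064$, the limit of $ET_n^4/ES_n^4$ exceeds $Eh_4(g)^4=639$ for large $\lambda$.

The proofs require some notation and four lemmas. We regard elements of $\mathcal H_k=\mathcal H_k(n)$ as polynomials on $\mathbb R^n$, write $\|\cdot\|$ for the $L_2$-norm, and denote partial derivatives by subscripts. The following facts are standard (see Janson, 1997).

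The spaces $\mathcal H_k$ are mutually orthogonal and invariant under rotations. The operator $\partial_i$ maps $\mathcal H_k$ into $\mathcal H_{k-1}$, and $\partial_i^*=x_i-\partial_i$ maps $\mathcal H_{k-1}$ into $\mathcal H_k$. For $C^1$ functions which grow at most polynomially together with their derivatives, $E(\partial_i\varphi)\psi=E\varphi\,\partial_i^*\psi$. For $G\in\mathcal H_m$,
$$\sum_i\|G_i\|^2=m\|G\|^2,\qquad \sum_{i,j}\|G_{ij}\|^2=m(m-1)\|G\|^2. \tag{8}$$
The operator $\sum c_i\partial_i^*\partial_i$ multiplies $\prod H_{k_i}(g_i)$ by $\sum c_ik_i$. If $0\le c_i\le1$, its norm on $\mathcal H_m$ is therefore at most $m$.

Let $F\in\mathcal H_m(n)$ with $\|F\|=1$. We may always assume $n\ge2$. After a rotation, the matrix $(EF_iF_j)$ is diagonal, with entries
$$\mu_1\ge\mu_2\ge\dots\ge0,\qquad\sum\mu_i=m.$$
We then say that $F$ is *in principal axes*. Put $\alpha=EFh_m(g_1)$. Expansion in Hermite products gives $m-\mu_1\ge1-\alpha^2\ge1-|\alpha|$, whence
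$$\min_\pm\|F\pm h_m(g_1)\|^2\le2(m-\mu_1). \tag{9}$$

**Lemma 1** (see Eaton, 1970)
*If $\Phi\in\mathcal E$ and $a,b\in\mathbb R$, then $E\Phi(a+b\varepsilon_1)\le E\Phi(a+bg)$.*

*Proof.* The function $r\mapsto\Phi(a+b\sqrt r)+\Phi(a-b\sqrt r)$ has derivative
$$\frac{b^2}2\int_0^1\big[\Phi''(a+ub\sqrt r)+\Phi''(a-ub\sqrt r)\big]\,du.$$
This is non-decreasing in $r$ because $\Phi''$ is convex. Apply Jensen's inequality with $r=g^2$. ∎

Call a function $\Phi$ *regular* if it is of class $C^5$ and its derivatives of orders $0,\dots,5$ grow at most polynomially. For regular $\Phi$ put
$$M(\Phi)=\sup\{E\Phi(F):\ n\ge1,\ F\in\mathcal H_m(n),\ \|F\|=1\}.$$
This is finite by (1). Since $n$ is unrestricted, we do not know in advance that the supremum is attained, and we work with approximate maximizers.

In lemmas 2 and 3, the constants $C$ and those implied by $O(\cdot)$ depend only on $m$ and $\Phi$, and never on $n$. Taylor's formula, Hölder's inequality and (1) show that, for $F,D\in\mathcal H_m$, $\|F\|=1$ and $0\le k\le4$,
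$$\Big|E\Phi(F+D)-\sum_{j=0}^k\frac{E\Phi^{(j)}(F)D^j}{j!}\Big|\le C\|D\|^{k+1}(1+\|D\|)^C. \tag{10}$$

Given $F\in\mathcal H_m(n)$ with $\|F\|=1$, define
$$\Lambda=EF\Phi'(F),\qquad J(G)=E\Phi(G)-\tfrac12\Lambda EG^2,$$
$$Q(G,G')=E(\Lambda-\Phi''(F))GG',\qquad Q(G)=Q(G,G).$$
Let $\rho$ be the orthogonal projection of $\psi=\Phi'(F)-\Lambda F$ onto $\mathcal H_m(n)$. Then $|\Lambda|\le C$, $E\rho F=0$, and $E\psi D=E\rho D$ for all $D\in\mathcal H_m(n+1)$. We write $y=g_{n+1}$.

**Lemma 2**
*Let $m\ge2$, let $\Phi$ be regular, and let $0<\eta\le1$. Suppose that $F\in\mathcal H_m(n)$, $\|F\|=1$ and $E\Phi(F)\ge M(\Phi)-\eta^3$. Then, for all $G\in\mathcal H_m(n+1)$ and $V\in\mathcal H_{m-2}(n)$,*
$$J(G)-J(F)\le\eta^3+C\,\big|\|G\|^2-1\big|\,\|G-F\|\,(1+\|G\|)^C, \tag{11}$$
$$\|\rho\|\le C\eta, \tag{12}$$
$$Q(V)\ge-C\eta\|V\|^2. \tag{13}$$

*Proof.* Write $G=\|G\|\widetilde G$, where $\widetilde G$ is a unit vector of $\mathcal H_m(n+1)$. By assumption, $J(\widetilde G)\le J(F)+\eta^3$. For $r$ between $1$ and $\|G\|$ we have $\|r\widetilde G-F\|\le2\|G-F\|$. Since $E\psi F=0$, Hölder's inequality and (1) give
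$$\Big|\frac d{dr}J(r\widetilde G)\Big|=\big|E(\Phi'(r\widetilde G)-\Lambda r\widetilde G)\widetilde G-E\psi F\big|\le C\|G-F\|(1+\|G\|)^C.$$
Integration in $r$ proves (11).

Let $D\in\mathcal H_m(n+1)$ be a unit vector orthogonal to $F$. Applying (10) and (11) to $G=F+\eta D$, we get
$$\eta E\rho D-\tfrac12\eta^2Q(D)\le C\eta^3.$$
Since $|Q(D)|\le C$, the choice $D=\rho/\|\rho\|$ gives (12). The choice $D=h_2(y)V/\|V\|$ gives (13), because then $E\rho D=0$ and $Q(D)=Q(V)/\|V\|^2$. ∎

The next lemma is the main step. We move a small part of the variance of $(g_1,\dots,g_n)$ to the single new variable $y$, along a random direction. On average, the first non-trivial change in $J$ is of fourth order. For suitable distributions of the direction, it consists of a term containing $\Phi^{(4)}$ and a term controlled by (13). Averaging variations over a family of directions is a familiar device in extremal problems; see, for example, Frank & Lieb (2012).

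**Lemma 3**
*Under the assumptions of lemma 2, let $F$ be in principal axes. Then, for all $0<s\le1$,*
$$E\Phi^{(4)}(F)\Big(\frac{\mu_2}{\mu_1}F_1^2+F_2^2\Big)^2\le C\Big(s+\frac\eta{s^4}\Big), \tag{14}$$
$$E\Phi^{(4)}(F)\Big(\sum_{i\ge2}F_i^2\Big)^2\le C\Big(s+\frac\eta{s^4}+\frac{\sqrt{\mu_2}}s\Big). \tag{15}$$

*Proof.* We use a random vector $v\in\mathbb R^n$, independent of $g_1,\dots,g_n,y$, and an element $V\in\mathcal H_{m-2}(n)$ depending on $v$. Expectation over $v$ is denoted by $E_v$, while $E$, $Q$ and $\|\cdot\|$ are taken with $v$ fixed. There are two choices.

(A) With $\theta$ uniform on $[0,2\pi]$,
$$v=\sqrt2\,\big(\sqrt{\mu_2/\mu_1}\cos\theta,\ \sin\theta,\ 0,\dots,0\big),\qquad V=\sum_{i,j}v_iv_jF_{ij}.$$

(B) With $v_1=0$ and $v_2,\dots,v_n$ independent standard normal,
$$V=\sum_{i,j\ge2}(v_iv_j-\delta_{ij})F_{ij}.$$

In both cases $E_vv_iv_j=c_i\delta_{ij}$ with $0\le c_i\le1$. Put
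$$U=\sum_iv_iF_i,\qquad L=\sum_ic_i\partial_i^*\partial_i,\qquad R=LF,$$
$$\Gamma=\sum_ic_iF_i^2=E_vU^2,\qquad q=\sum_{i,j}c_ic_jQ(F_{ij}),\qquad N=E\Phi^{(4)}(F)\Gamma^2.$$
Thus $N$ is the left-hand side of (14) in case (A), and of (15) in case (B).

We have $\|R\|\le m$. For each $r\ge2$, the moments $E_v\|U\|^r$ and $E_v\|V\|^r$ are bounded in terms of $m$ and $r$. In case (A) this follows directly from (8). In case (B), the coordinates of $V$ in an orthonormal basis are Gaussian chaoses of order two in $v$. Hence Minkowski's inequality, (1) and (8) give
$$(E_v\|V\|^r)^{2/r}\le(r-1)^2E_v\|V\|^2\le2(r-1)^2m^2.$$
The same argument applies to $U$.

We first record some consequences of (12). Differentiation gives
$$\psi_i=(\Phi''(F)-\Lambda)F_i,\qquad \psi_{ij}=(\Phi''(F)-\Lambda)F_{ij}+\Phi'''(F)F_iF_j,$$
$$L\psi=(\Phi''(F)-\Lambda)R-\Phi'''(F)\Gamma.$$
By the first formula and integration by parts,
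$$E_vQ(U)=-\sum_ic_iE\psi_iF_i=-E\rho R=O(\eta). \tag{16}$$
For $P\in\mathcal H_{m-2}(n)$ we have $E\psi_{ij}P=E\psi\,\partial_i^*\partial_j^*P=E\rho_{ij}P$. The second formula therefore gives
$$E\Phi'''(F)F_iF_jP=Q(F_{ij},P)+E\rho_{ij}P. \tag{17}$$
By (8), $\sum_{i,j}|E\rho_{ij}F_{ij}|\le m(m-1)\|\rho\|$. Consequently,
$$\sum_{i,j}c_ic_jE\Phi'''(F)F_iF_jF_{ij}=q+O(\eta). \tag{18}$$
Let $\Theta=E\Phi'''(F)\Gamma R$. Since $E(L\psi)R=E\rho LR=O(\eta)$, the third formula gives
$$Q(R)=-\Theta+O(\eta). \tag{19}$$
One more integration by parts, together with (18), yields
$$\Theta=\sum_ic_iE\big[\partial_i(\Phi'''(F)\Gamma)\,F_i\big]=N+2q+O(\eta). \tag{20}$$

Now consider
$$G=F+D,\qquad D=s\,yU+\frac{s^2}2\big((y^2-1)V-R\big).$$
For each fixed $v$, $G$ belongs to $\mathcal H_m(n+1)$. Since $EFR=\sum c_i\mu_i=E_v\|U\|^2$,
$$\|G\|^2-1=s^2\big(\|U\|^2-E_v\|U\|^2\big)+\frac{s^4}4\big(2\|V\|^2+\|R\|^2\big).$$
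Let $\tau$ be the standard deviation of $\|U\|^2=\sum\mu_iv_i^2$. In case (A) this sum is identically $2\mu_2$, so $\tau=0$. In case (B), $\tau^2=2\sum_{i\ge2}\mu_i^2\le2m\mu_2$. Averaging (11) over $v$ and using the Cauchy–Schwarz inequality, we obtain
$$E_vJ(G)-J(F)\le\eta^3+C(\tau s^3+s^5). \tag{21}$$

On the other hand, (10) gives
$$E_vJ(G)-J(F)=E_v\Big[E\rho D-\tfrac12Q(D)+\tfrac16E\Phi'''(F)D^3+\tfrac1{24}E\Phi^{(4)}(F)D^4\Big]+O(s^5).$$
The term containing $\rho$ is $O(\eta)$. Integrating over $y$ alone, we find
$$E_yD^2=s^2U^2+\tfrac14s^4(2V^2+R^2),$$
$$E_yD^3=\tfrac32s^4U^2(2V-R)+\cdots,\qquad E_yD^4=3s^4U^4+\cdots.$$
The omitted terms are fixed polynomials in $U,V,R$ multiplied by $s^6$ or $s^8$. By Hölder's inequality and (1), they contribute $O(s^6)$. In view of (16),
$$E_vJ(G)-J(F)=\frac{s^4}8\Big(E_v\big[E\Phi^{(4)}(F)U^4+4E\Phi'''(F)U^2V-2Q(V)\big]-Q(R)-2\Theta\Big)+O(\eta+s^5).$$
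By (19) and (20), $Q(R)+2\Theta=N+2q+O(\eta)$. Comparison with (21) now shows that
$$E_v\big[E\Phi^{(4)}(F)U^4+4E\Phi'''(F)U^2V-2Q(V)\big]-N-2q\le C\Big(s+\frac\eta{s^4}+\frac\tau s\Big). \tag{22}$$
It remains to evaluate the left-hand side.

In case (A), $E_vU^4=\frac32\Gamma^2$. Also, (17) gives $E\Phi'''(F)U^2V=Q(V)+O(\eta)$. Put $a=c_1F_{11}$, $b=\sqrt{c_1}F_{12}$ and $d=F_{22}$. Then
$$V=(a+d)+(a-d)\cos2\theta+2b\sin2\theta,\qquad q=Q(a)+2Q(b)+Q(d),$$
and so
$$E_vQ(V)=Q(a+d)+\tfrac12Q(a-d)+2Q(b)=q+\tfrac12Q(a+d).$$
The left-hand side of (22) equals $\frac12N+Q(a+d)+O(\eta)$. By (13) and (8), $Q(a+d)\ge-C\eta$. Since $\tau=0$, this proves (14).

In case (B), the moments of the normal distribution give
$$E_vU^4=3\Gamma^2,\qquad E_vQ(V)=2q,\qquad E_vU^2V=2\sum_{i,j\ge2}F_iF_jF_{ij}.$$
By (18), the left-hand side of (22) equals $2N+2q+O(\eta)$. By (13) and (8), $q\ge-C\eta$. This proves (15). ∎

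The last lemma is needed only for theorem 7.

**Lemma 4** (Larsson-Cohn, 2002)
*For every $t>2$ there is $c(t)>0$ such that*
$$\|h_m(g)\|_t\sim c(t)\,m^{-1/4}(t-1)^{m/2},\qquad m\to\infty.$$

*Proof of theorem 4.* For $m=1$ the r.v. $F$ is standard normal, so let $m\ge2$.

Suppose first that $\Phi$ is regular and $\Phi^{(4)}\ge\delta>0$. Take a maximizing sequence for $M(\Phi)$, with each member in principal axes. Lemma 3 applies along this sequence with $\eta\to0$. By Jensen's inequality, (14) and (15) imply
$$4\delta\mu_2^2\le C\Big(s+\frac\eta{s^4}\Big),\qquad \delta(m-\mu_1)^2\le C\Big(s+\frac\eta{s^4}+\frac{\sqrt{\mu_2}}s\Big).$$
Pass to the upper limit along the sequence and then let $s\to0$. The first inequality shows that $\mu_2\to0$, and the second then shows that $\mu_1\to m$. By (9), a subsequence converges in $L_2$ to $h_m(g_1)$ or to $-h_m(g_1)$. By (10) with $k=0$, $M(\Phi)$ equals the right-hand side of (3).

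Now let $\Phi\in\mathcal E$ be arbitrary. Its fourth distributional derivative is a locally finite non-negative measure $\nu$, and
$$\Phi(x)=p(x)+\frac16\int_{[0,\infty)}(x-b)_+^3\,\nu(db)+\frac16\int_{(-\infty,0)}(b-x)_+^3\,\nu(db),$$
where $p$ is a polynomial of degree at most three. Define $\Phi_k$ by restricting $\nu$ to $[-k,k]$. Convolve $\Phi_k$ with a smooth probability density supported in $[-\delta,\delta]$, $0<\delta\le1$, and add $\delta x^4$. The resulting function is regular and has fourth derivative at least $24\delta$. It differs from $\Phi_k$ by at most $C_k\delta(1+x^4)$. Letting $\delta\to0$ proves (3) for $\Phi_k$. Since $p\le\Phi_k\uparrow\Phi$, monotone convergence proves (3) for $\Phi$.

Finally, suppose that $t>3$ and that equality holds in (4). Choose an integer $k\ge t/2$ and an even function $\Psi$ with $\Psi^{(4)}(x)=cx^{2k}e^{-x^2}$. For small $c>0$,
$$\Psi^{(4)}(x)\le t(t-1)(t-2)(t-3)|x|^{t-4},\qquad x\ne0.$$
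Thus $\Psi$ and $|x|^t-\Psi$ are even members of $\mathcal E$, and equality must hold in (3) for both. In particular, $F$ attains $M(\Psi)$ for the regular function $\Psi$.

Put $F$ in principal axes and apply (14) to $\Psi$, letting $\eta\to0$ and then $s\to0$. Since $\Psi^{(4)}(F)>0$ almost surely, we get $F_2=0$. Hence $\mu_2=0$ and $\mu_1=m$, and (9) gives $F=\pm h_m(g_1)$. ∎

*Proof of theorem 5.* The form $\sum a_I\varepsilon_I$ is affine in each variable. By lemma 1, replacing the signs one at a time by independent normal r.v.s does not decrease the expectation of $\Phi$. The resulting form $\sum a_Ig_I$ is a unit vector of $\mathcal H_m(n)$. Theorem 4 therefore gives the upper bound in (5).

For the lower bound, let $e_k$ be the $k$th elementary symmetric polynomial in $\varepsilon_1,\dots,\varepsilon_n$, and put $p_k=k!\,n^{-k/2}e_k$. The identity $e_1e_k=(k+1)e_{k+1}+(n-k+1)e_{k-1}$ becomes
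$$p_{k+1}=p_1p_k-k\,\frac{n-k+1}n\,p_{k-1}.$$
By the central limit theorem and the Hermite recurrence,
$$\binom nm^{-1/2}e_m\longrightarrow h_m(g)\quad\text{in distribution}. \tag{23}$$
By (1), the first three moments converge as well. Subtract a cubic minorant from $\Phi$ and apply Fatou's lemma to the sequence (23) and to its negative. This gives the lower bound. ∎

*Proof of theorem 6 and corollary 1.* Take the signs independent of the sample. By sign symmetry, $(T_n,S_n)$ has the same distribution as $(\sum\varepsilon_IY_I,S_n)$. Condition on the sample and apply theorem 5 to the even function $x\mapsto\Phi(S_nx)$. This proves (7) and the right-hand inequality in (6). The left-hand inequality follows from Jensen's inequality, since the conditional second moment of $\sum\varepsilon_IY_I$ is $S_n^2$.

The lower constant is attained by a statistic with one non-zero term. The upper constant is exact by theorem 5, applied to $Y_I=a_I\varepsilon_I$. Corollary 1 is the case $m=2$, with $h_2(x)=(x^2-1)/\sqrt2$. ∎

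*Proof of theorem 7.* Let $B_m$ be the supremum of $\|F\|_t$ over all $n$ and all unit vectors $F\in\mathcal H_m(n)$. It is finite by (1). With $\theta$ uniform on $[0,2\pi]$, put $\kappa=\|\sqrt2\cos\theta\|_t$. Then $\kappa>1$, since $t>2$. We claim that, for $m\ge2$,
$$B_m\le\max\Big\{\|h_m(g)\|_t,\ \frac{\sqrt{t-1}}\kappa\,B_{m-1}\Big\}. \tag{24}$$

Fix $n\ge2$. Let $F$, in principal axes, maximize $\|F\|_t$ on the unit sphere of the finite-dimensional space $\mathcal H_m(n)$. If $\mu_2=0$, then $F=\pm h_m(g_1)$ by (9). Suppose that $\mu_2>0$. By the Lagrange multiplier rule,
$$E|F|^{t-2}FG=\|F\|_t^t\,EFG,\qquad G\in\mathcal H_m(n).$$
Taking $G=\partial_i^*F_i$ and integrating by parts, we get $(t-1)E|F|^{t-2}F_i^2=\mu_i\|F\|_t^t$. Put
$$Z=\Big(\frac{F_1^2}{2\mu_1}+\frac{F_2^2}{2\mu_2}\Big)^{1/2}.$$
Then $\|F\|_t^t=(t-1)E|F|^{t-2}Z^2$, and Hölder's inequality gives $\|F\|_t\le\sqrt{t-1}\,\|Z\|_t$.

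For each $\theta$, the r.v. $\mu_1^{-1/2}F_1\cos\theta+\mu_2^{-1/2}F_2\sin\theta$ is a unit vector of $\mathcal H_{m-1}(n)$. Averaging its absolute $t$th moment over $\theta$ gives $\kappa^tEZ^t\le B_{m-1}^t$. This proves (24).

Set $b_m=B_m/\|h_m(g)\|_t\ge1$ and fix $\beta\in(1/\kappa,1)$. By lemma 4, $\|h_m(g)\|_t/\|h_{m-1}(g)\|_t\to\sqrt{t-1}$. Hence (24) gives $b_m\le\max\{1,\beta b_{m-1}\}$ for all large $m$. Such a sequence reaches $1$ after finitely many steps and stays there. ∎

*Proof of corollary 2.* For $b\ge0$, the function $\Phi(z)=(|z|-b)_+^3$ is even, convex and belongs to $\mathcal E$. In all three cases $E\Phi(W)\le E\Phi(h_m(g))$. In case (a) this is theorem 4. In case (c) it is theorem 5, applied conditionally as in the proof of theorem 6. In case (b), convexity allows us to replace each $\xi_i$ by $\varepsilon_i$ without decreasing the expectation, and theorem 5 then applies. Thus
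$$P(|W|\ge x)\le\frac{E(|h_m(g)|-b)_+^3}{(x-b)^3},\qquad0\le b<x. \tag{25}$$

For large $x$, let $u$ be the largest solution of $h_m(u)=x$. Put $u_0=u-3/u$ and $b=h_m(u_0)$. Then $|h_m(z)|\ge b$ is equivalent to $|z|\ge u_0$, and $|h_m(z)|\ge x$ is equivalent to $|z|\ge u$. With $\varphi$ the standard normal density, the right-hand side of (25) equals
$$\frac{2\varphi(u)}u\int_0^\infty\Big(\frac{h_m(u_0+w/u)-h_m(u_0)}{h_m(u)-h_m(u_0)}\Big)^3\exp\Big(3-w-\frac{(w-3)^2}{2u^2}\Big)\,dw.$$
As $u\to\infty$, the ratio in the integrand tends to $w/3$ and is bounded by $C(m)(1+w)^m$. By dominated convergence, the integral tends to $6e^3/27=2e^3/9$. Also,
$$2\varphi(u)/u\sim P(|g|\ge u)=P(|h_m(g)|\ge x).$$
This proves the bound for large $x$. On any bounded range of $x$, the probability $P(|h_m(g)|\ge x)$ is bounded away from zero, so $K_m$ can be chosen bounded.

The last assertion follows by taking $W=h_m(g_1)$ in case (a). In cases (b) and (c) it follows from (23), since the distribution of $h_m(g)$ has no atoms. ∎

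Two questions are not settled here. For $2<t<3$ the function $|x|^t$ lies outside $\mathcal E$, and we do not know whether the Hermite constant is exact for Gaussian chaoses of orders $2\le m<m_0(t)$, or for Rademacher chaoses of order $m\ge2$. Nor do we know whether the upper constant of corollary 1 remains valid for all degenerate kernels of second order. Remark 2 shows that the corresponding statement fails at order four.
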